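# A short proof of the Johnson–Geyer theorem on random-walk Metropolis for a component-wise transformed density

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Geyer (2010) considered positive, continuously differentiable densities on $\mathbb{R}^k$ with exponentially light tails and a bounded log-density gradient. They showed that, after a particular component-wise change of variable, a random-walk Metropolis algorithm is geometrically ergodic whenever its proposal density is bounded away from zero near the origin. Their proof verifies the hypotheses of the curvature theorem of Jarner and Hansen (2000). We give a direct proof that needs neither the curvature theorem nor the gradient of the transformed density. It consists of two short lemmas and the standard drift criterion. We also recover the application to identifiable multinomial logit regression with positive cell counts.

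## 1 Introduction

Error assessment in Markov chain Monte Carlo usually rests on a central limit theorem. For a reversible chain, geometric ergodicity provides one for every square-integrable function (Roberts and Rosenthal, 1997). When geometric ergodicity is hard to establish for a target density $\pi_\beta$, one can run the chain for the density $\pi_\gamma$ of a transformed variable $\gamma=h(\beta)$ and map the output back.

Johnson and Geyer (2010, Theorem 4) justified this for a component-wise transformation $h$, when $\pi_\beta$ is positive and continuously differentiable, with exponentially light tails and bounded $\nabla\log\pi_\beta$. Their proof has two layers. Two lemmas and two theorems about the length and direction of $\nabla\log\pi_\gamma$ show that $\pi_\gamma$ is super-exponential and satisfies a curvature condition. A theorem of Jarner and Hansen (2000), proved by studying the contours of the density, then supplies a drift function.

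We replace both layers. Up to a bounded error, $h^{-1}$ is homogeneous of degree two. It follows that, far out in the tails, a whole ball of inward proposals increases $\pi_\gamma$ by an arbitrarily large factor. This alone makes $\pi_\gamma^{-s}$ a drift function for small $s$, because the remaining proposals together add at most a fraction $s$ to its expected value. Nothing about those proposals has to be estimated. The only result quoted in the proof is the general drift criterion, on which the Jarner–Hansen theorem also depends.

Section 2 states that criterion and discusses earlier work. Section 3 describes the transformation and proves the theorem. Section 4 treats multinomial logit regression.

## 2 Curvature and Drift Conditions

Throughout, the proposal density $q$ is a probability density on $\mathbb{R}^k$ such that, for some $\varepsilon_q>0$ and $\delta_q>0$,

$$q(z)=q(-z)\ \text{ for all } z,\qquad q(z)\ge\varepsilon_q\ \text{ for } |z|\le\delta_q. \tag{1}$$

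From the state $x$, the random-walk Metropolis algorithm for a positive density $\pi$ proposes $y$ with density $q(y-x)$ and accepts it with probability $\min\{1,\pi(y)/\pi(x)\}$. Its transition kernel $P$ therefore acts on a positive function $V$ by

$$\frac{PV(x)}{V(x)}=1+\int \min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}\Big(\frac{V(y)}{V(x)}-1\Big)\,q(y-x)\,dy. \tag{2}$$

We use the drift criterion in the following form.

**Theorem 1.** *Let $\pi$ be a positive continuous density and let $q$ satisfy (1). Suppose there is a continuous function $V$ with*

$$\inf_x V(x)>0,\qquad \sup_x\frac{PV(x)}{V(x)}<\infty,\qquad \limsup_{|x|\to\infty}\frac{PV(x)}{V(x)}<1. \tag{3}$$

*Then the chain is geometrically ergodic: there are $C<\infty$ and $\rho<1$ such that $\|P^n(x,\cdot)-\pi\|_{\mathrm{TV}}\le CV(x)\rho^n$ for all $x$ and $n$.*

This is Theorem 15.0.1 of Meyn and Tweedie (1993), applied to $V/\inf V$. Indeed, (3) gives $PV\le\lambda V+b\mathbf{1}_D$ with $\lambda<1$, $b<\infty$ and $D$ a closed ball. By Roberts and Tweedie (1996, Theorem 2.2), the chain is Lebesgue-irreducible and aperiodic, and nonempty compact sets are small.

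The work lies in finding $V$. Mengersen and Tweedie (1996) gave sufficient tail conditions on $\mathbb{R}$, and Roberts and Tweedie (1996) gave conditions on $\mathbb{R}^k$. Jarner and Hansen (2000, Theorem 4.3) showed that $V=\pi^{-1/2}$ works for a positive, continuously differentiable $\pi$ that is *super-exponential* and satisfies the *curvature condition*, meaning respectively

$$\lim_{|x|\to\infty}\frac{x^T\nabla\log\pi(x)}{|x|}=-\infty,\qquad \limsup_{|x|\to\infty}\frac{x^T\nabla\pi(x)}{|x|\,|\nabla\pi(x)|}<0. \tag{4}$$

They bound the probability of proposing into a thin zone around the contour through $x$, and they fit a cone inside the acceptance region. Bhattacharya and Jones (2023) refine this argument with the same drift function. Johnson and Geyer (2012) treat isotropic transformations, again by verifying (4).

Two ideas below are borrowed. The ball of inward proposals is a version of Jarner and Hansen's cone. Taking $V=\pi^{-s}$ with $s$ small, so that unfavorable moves cost little, is a device used by Fort, Moulines, Roberts and Rosenthal (2003) for random-scan samplers; see also Bai, Roberts and Rosenthal (2011) and Łatuszyński, Roberts and Rosenthal (2013) for adaptive algorithms. Our contribution is to combine these ideas with a homogeneity argument, so that neither (4) nor the contour estimate is needed.

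## 3 Variable Transformation Method

### 3.1 Variable Transformation

Let $\pi_\beta$ be a positive, continuously differentiable density on $\mathbb{R}^k$ such that

$$\limsup_{|\beta|\to\infty}\frac{\beta^T\nabla\log\pi_\beta(\beta)}{|\beta|}<0,\qquad \limsup_{|\beta|\to\infty}|\nabla\log\pi_\beta(\beta)|<\infty. \tag{5}$$

The transformation of Johnson and Geyer (2010) is given by $h^{-1}(x)_j=g(x_j)$, where

$$g(u)=\begin{cases}u+u^3/3, & |u|\le 1,\\ \operatorname{sign}(u)\,(u^2+1/3), & |u|>1.\end{cases} \tag{6}$$

The function $g$ is a twice continuously differentiable bijection of $\mathbb{R}$ with $g'\ge1$. Hence $\gamma=h(\beta)$ has the positive continuous density

$$\pi_\gamma(x)=\pi_\beta\big(h^{-1}(x)\big)\prod_{j=1}^k g'(x_j). \tag{7}$$

We need two bounds on $g$:

$$\big|g(u)-u|u|\big|\le 1/3,\qquad |(\log g')'(u)|\le 1. \tag{8}$$

By symmetry it suffices to check $u\ge0$. For $u\le 1$ the left-hand sides are $(1-(1-u)^3)/3$ and $2u/(1+u^2)$. For $u>1$ they are $1/3$ and $1/u$.

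Thus $h^{-1}$ stays within distance $\sqrt{k}/3$ of the signed square

$$S(x)=(x_1|x_1|,\dots,x_k|x_k|).$$

This map satisfies $S(tx)=t^2S(x)$ for $t>0$, and $|S(x)|\ge|x|^2/\sqrt{k}$ by the Cauchy–Schwarz inequality.

### 3.2 Supporting Lemmas

Put $a=\delta_q/2$. For $0<r\le a$ and $x\neq0$, let $B_x$ be the closed ball of radius $r$ centered at $x-ax/|x|$. Every point of $B_x$ is within distance $\delta_q$ of $x$. The two lemmas are linked by the following condition on a density $\pi$:

$$\lim_{|x|\to\infty}\ \inf_{y\in B_x}\frac{\pi(y)}{\pi(x)}=\infty\quad\text{for some fixed } r\in(0,a]. \tag{9}$$

**Lemma 1.** *If $\pi_\beta$ is positive, continuously differentiable and satisfies (5), then $\pi_\gamma$ satisfies (9).*

*Proof.* Write $\ell=\log\pi_\beta$. By (5) and the continuity of $\nabla\ell$, there are constants $0<\varepsilon\le K$ such that $\ell$ is $K$-Lipschitz on $\mathbb{R}^k$ and, outside some ball, its outward radial derivative is at most $-\varepsilon$. Take

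$$r=\frac{\varepsilon a}{4K\sqrt{k}}<a.$$

Let $|x|>a$ and $t=1-a/|x|$, so that $B_x$ has center $tx$. Given $y\in B_x$, we move first from $x$ to $tx$ and then from $tx$ to $y$.

The segment from $S(x)$ to $S(tx)=t^2S(x)$ points toward the origin, and it avoids any given ball once $|x|$ is large. Its length is

$$(1-t^2)|S(x)|\ge(1-t)|x|^2/\sqrt{k}=a|x|/\sqrt{k}.$$

So, for large $|x|$,

$$\ell(S(tx))-\ell(S(x))\ge\varepsilon a|x|/\sqrt{k}=4Kr|x|. \tag{10}$$

Both $tx$ and $y$ have norm at most $|x|$, and $u|u|$ has derivative $2|u|$. Hence $|S(y)-S(tx)|\le2|x|\,|y-tx|\le 2r|x|$, and

$$\ell(S(y))-\ell(S(tx))\ge-2Kr|x|. \tag{11}$$

Add (10) and (11). By (8), replacing $S$ with $h^{-1}$ changes each value of $\ell$ by at most $K\sqrt{k}/3$, and $|\log g'(y_j)-\log g'(x_j)|\le\delta_q$ for each $j$. Therefore (7) gives

$$\log\frac{\pi_\gamma(y)}{\pi_\gamma(x)}\ge 2Kr|x|-\frac{2K\sqrt{k}}{3}-k\delta_q .$$

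The right-hand side does not depend on $y$ and tends to infinity with $|x|$. □

**Lemma 2.** *Let $\pi$ be a positive continuous density satisfying (9), and let $q$ satisfy (1). Then $V=\pi^{-s}$ satisfies (3) for some $s\in(0,1/4]$.*

*Proof.* Let $v$ be the volume of a ball of radius $r$, and take $s=\varepsilon_q v/4$. By (1), a proposal from $x$ lands in $B_x$ with probability at least $4s$. In particular, $s\le1/4$. Equation (2) becomes

$$\frac{PV(x)}{V(x)}=1+\int\varphi\Big(\frac{\pi(x)}{\pi(y)}\Big)\,q(y-x)\,dy,\qquad \varphi(w)=\frac{w^s-1}{\max\{1,w\}}.$$

Bernoulli's inequality $w^s-1\le s(w-1)$ shows that $\varphi\le s$. Thus $PV/V\le1+s$ everywhere.

For large $|x|$, condition (9) gives $(\pi(x)/\pi(y))^s\le1/2$ for all $y\in B_x$. At these $y$ the value of $\varphi$ is at most $-1/2$. Using $\varphi\le s$ at all other $y$, we obtain

$$\frac{PV(x)}{V(x)}\le1+s-\tfrac12\cdot4s=1-s.$$

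For the same $x$ we have $v\,\pi(x)\le\int_{B_x}\pi(y)\,dy\le1$. Being continuous, $\pi$ is therefore bounded on $\mathbb{R}^k$, so $\inf V>0$. □

### 3.3 Geometric Ergodicity for the Transformed Density

**Theorem 2** (Johnson and Geyer, 2010, Theorem 4). *Let $\pi_\beta$ be a positive, continuously differentiable density on $\mathbb{R}^k$ satisfying (5), and define $\pi_\gamma$ by (6) and (7). For every $q$ satisfying (1), the random-walk Metropolis algorithm for $\pi_\gamma$ is geometrically ergodic.*

*Proof.* Lemma 1 shows that $\pi_\gamma$ satisfies (9). Lemma 2 then provides a continuous $V$ satisfying (3), and Theorem 1 applies. □

The original statement also assumes that the first upper limit in (5) is finite, that $\pi_\beta$ is not super-exponential, and that $\liminf_{|\beta|\to\infty}|\nabla\log\pi_\beta(\beta)|>0$. All three follow from (5) by the Cauchy–Schwarz inequality, so Theorem 2 covers exactly the same targets. Since $h^{-1}$ is a homeomorphism, it preserves total variation distance, and the chain mapped back by $h^{-1}$ converges to $\pi_\beta$ at the same rate.

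**Remark.** Although we have not needed it, the Jarner–Hansen theorem itself follows from Lemma 2. Let $\pi$ be positive and continuously differentiable and satisfy (4), and put $L=\log\pi$. Then $|\nabla L(\xi)|\to\infty$ as $|\xi|\to\infty$, and for some $\eta\in(0,1]$ we have $\xi^T\nabla L(\xi)\le-\eta|\xi|\,|\nabla L(\xi)|$ when $|\xi|$ is large. Take $r=a\eta/2$. As $|x|\to\infty$, the vector $y-x$ is within $r+o(1)$ of $-a\xi/|\xi|$, uniformly over $y\in B_x$ and $\xi$ on the segment from $x$ to $y$. By the mean value theorem, for one such $\xi$,

$$L(y)-L(x)=(y-x)^T\nabla L(\xi)\ge\big(a\eta/2-o(1)\big)\,|\nabla L(\xi)|\to\infty .$$

This is (9).

## 4 Application to Multinomial Logit Regression

### 4.1 The Model

Consider $d$ response categories and a $d\times k$ model matrix $M$ with rows $M_1,\dots,M_d$. Let $N_i$ be the observed count plus the prior count in category $i$, and put $N=\sum_iN_i$. Under the conjugate prior, the posterior density $\pi_\beta$ is proportional to $e^{f}$, where

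$$f(\beta)=\sum_{i=1}^d N_i\log p_i(\beta),\qquad p_i(\beta)=\frac{e^{M_i\beta}}{\sum_j e^{M_j\beta}}. \tag{12}$$

The model is *identifiable* if $M_1\beta=\dots=M_d\beta$ only when $\beta=0$. Equivalently, $M$ has full column rank and its column space does not contain the vector of ones. Johnson and Geyer (2010, Section 4.2.2) express this requirement as the absence of a direction of constancy.

### 4.2 Properties of the Posterior

**Theorem 3** (compare Johnson and Geyer, 2010, Theorem 8). *If the model is identifiable and every $N_i$ is positive, then the posterior defined by (12) is proper and satisfies the hypotheses of Theorem 2.*

*Proof.* The function $f$ is smooth and concave, and its gradient $\sum_i(N_i-Np_i(\beta))M_i^T$ is bounded. Also,

$$-f(\beta)\ge\sum_i N_i\Big(\max_j M_j\beta-M_i\beta\Big).$$

The right-hand side is continuous, positively homogeneous of degree one, and positive on the unit sphere. It is therefore at least $c|\beta|$ for some $c>0$, so $e^f$ is integrable. By concavity,

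$$\beta^T\nabla f(\beta)\le f(\beta)-f(0)\le-c|\beta|-f(0).$$

Since $\nabla\log\pi_\beta=\nabla f$, both parts of (5) hold. □
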